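# Joint Causal Inference from a Sublogarithmic Number of Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint Causal Inference (JCI) describes $n$ datasets by an experimental design matrix with one column for each of $m$ intervention variables. Its assumptions on deterministic relations force $n>m$. We ask how many rows this matrix really needs when each observed variable is adjacent to at most $k$ interventions. We show that, for fixed $k$, $\Theta(k^2\log m/\log\log m)$ datasets are necessary and sufficient to recover the same Markov equivalence class as a full factorial experiment. The model is nonparametric, the targets are unknown, and latent confounders are allowed. The leading constant is at most $k^2$ and at least $\max\{k(k+1)/2,(k-2)^2\}$, so it is exact for $k=1$ and asymptotically exact as $k$ grows. Going below the familiar logarithmic bounds requires interventions with several levels, and cannot be done by testing each experiment against a control. We also determine the optimal order for designs with a fixed number of levels and for randomized designs.

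**Keywords:** Causal Discovery, Experimental Design, Unknown Intervention Targets, Deterministic Relations, Cover-Free Families

## 1. Introduction

Experiments are the most direct source of causal knowledge, and the number of distinct experimental conditions is often the scarce resource. A line of work starting with Eberhardt et al. (2005) shows that combining interventions can make this number logarithmic in the size of the system.

Joint Causal Inference (Magliacane et al., 2017) pools $n$ datasets and adds a regime variable $R$ and intervention variables $I_1,\dots,I_m$. These are functions of $R$, tabulated in an *experimental design matrix*. The causal structure and the targets of the interventions are then learnt together from independence tests. Assumption 3 of that paper forbids any intervention variable to be a function of the others. Each new column must then split a class of regimes that agreed on the earlier columns, so $n\ge m+1$.

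In this work we ask how few rows the design matrix can have without any loss of identifiability. For arbitrary graphs, Theorem 4 shows that $m+1$ rows are needed. Often, however, each variable is directly affected by only a few of the available interventions, say at most $k$. Let $N(m,k)$ be the number of regimes needed in that case. We prove that for every fixed $k\ge1$, as $m\to\infty$,

$$
\Big(\max\Big\{\tfrac{k(k+1)}2,\,(k-2)^2\Big\}-o(1)\Big)\frac{\log m}{\log\log m}\;\le\;N(m,k)\;\le\;\big(k^2+o(1)\big)\frac{\log m}{\log\log m}. \tag{1}
$$

The two constants agree for $k=1$. Their ratio never exceeds $16/9$, and it tends to $1$ as $k$ grows. The upper bound uses only independence tests in the pooled data. The lower bound applies to every method, even one that knows the distributions exactly.

The answer is sublogarithmic because an intervention with several levels, such as a drug at several doses, marks its targets with a *partition* of the regimes. There are $n^{n-o(n)}$ partitions, against only $2^n$ subsets.

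Section 4 reduces identifiability to a property of the design matrix. Section 5 determines the order of $N(m,k)$, Section 6 proves the lower bound with constant $(k-2)^2$, and Section 7 treats randomized designs.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$, take logarithms and entropies in base 2, and assume $m>k\ge1$.

### 2.1 Design matrices and JCI models

A *design* consists of $m$ functions $g_1,\dots,g_m$ on $[n]$, its *columns*. The values of a column are its *levels*. Each row $r\in[n]$ is a regime with positive probability.

For $A\subseteq[m]$, the *cells* of $A$ are the classes of rows that agree on all columns in $A$. Let $\mathrm{DET}(A)$ be the set of $j$ such that $g_j$ is constant on each cell of $A$. We say that $A$ *determines* these columns, and call $A$ *closed* if $\mathrm{DET}(A)=A$.

A *JCI model* is an acyclic structural causal model in which $R$ is exogenous and $I_j=g_j(R)$. Each system variable is a function of its system parents, its intervention parents and its own independent noise. A subset $\boldsymbol O$ of the system variables is observed, with distribution $\mathcal P_r$ in regime $r$. We write $\boldsymbol I$ for the set of intervention variables, $\boldsymbol I_A$ for those indexed by $A$, and $\boldsymbol I_{-j}=\boldsymbol I\setminus\{I_j\}$.

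### 2.2 Graph terminology

The *graph* $\mathcal G$ of a model is its causal DAG with $R$ deleted, so the intervention variables are roots. Nodes in $\boldsymbol O\cup\boldsymbol I$ are *visible*.

Two graphs are *equivalent* if they have the same d-separations among visible nodes. Under faithfulness, the equivalence class is exactly what the independences among these nodes reveal when all interventions are randomized independently, i.e., in a full factorial experiment.

Two visible nodes are *adjacent* if no set of other visible nodes d-separates them. This is adjacency in the maximal ancestral graph (MAG).

**Definition 1** *For $Y\in\boldsymbol O$, let $\mathrm{ADJ}(Y)$ be the set of $j$ such that $I_j$ is adjacent to $Y$. A graph or model is* $k$-sparse *if $|\mathrm{ADJ}(Y)|\le k$ for all $Y\in\boldsymbol O$.*

Without latent variables, $\mathrm{ADJ}(Y)$ is the set of interventions that target $Y$. With latent variables, it also contains those joined to $Y$ by an inducing path. There is no bound on the number of system variables, on their degrees, or on the number of targets of one intervention.

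We use three standard facts.

- **(G1)** Adding roots to a separating set keeps it separating, because a root is neither a collider nor a descendant of one.
- **(G2)** Two non-adjacent visible nodes are d-separated by the set of their other visible ancestors (Richardson and Spirtes, 2002, Theorem 4.2).
- **(G3)** If two graphs have the same adjacencies, and each non-adjacent pair is d-separated in both graphs by a common visible set, then the graphs are equivalent.

Fact (G3) follows from the criterion of Spirtes and Richardson (1997); see also Zhang (2008). Two MAGs are Markov equivalent iff they have the same adjacencies, the same unshielded colliders, and the same collider status on paths that are discriminating in both. In the last two configurations the end nodes are non-adjacent, and for any set separating them, the node in question is a collider iff it lies outside that set.

### 2.3 Independences and faithfulness

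For $Y\in\boldsymbol O$ and $\boldsymbol W\subseteq\boldsymbol O\setminus\{Y\}$, let

$$T(Y\mid\boldsymbol W)=\{j: I_j\not\perp_d Y\mid\boldsymbol W\cup\boldsymbol I_{-j}\ [\mathcal G]\}.$$

Let $\boldsymbol W_Y$ be the set of ancestors of $Y$ in $\boldsymbol O\setminus\{Y\}$. By (G1) and (G2),

$$\mathrm{ADJ}(Y)=T(Y\mid\boldsymbol W_Y)\subseteq T(Y\mid\boldsymbol W)\quad\text{for all }\boldsymbol W. \tag{2}$$

We need only two kinds of independence statement about the pooled data, which we call *regime statements*.

**Assumption 1** *For distinct $X,Y\in\boldsymbol O$, any $\boldsymbol W\subseteq\boldsymbol O$ that avoids the tested variables, and any $A\subseteq[m]$:*

$$X\perp\!\!\!\perp Y\mid\boldsymbol W\cup\{R\}\iff X\perp_d Y\mid\boldsymbol W\cup\boldsymbol I\ [\mathcal G], \tag{3}$$

$$Y\perp\!\!\!\perp R\mid\boldsymbol W\cup\boldsymbol I_A\iff T(Y\mid\boldsymbol W)\subseteq\mathrm{DET}(A). \tag{4}$$

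We call such models *faithful*. The implications from right to left hold in every JCI model. The converses are the D-Faithfulness assumption of Magliacane et al. (2017), restricted to regime statements. Appendix A checks that they hold generically for every graph and every design.

## 3. Related work

Eberhardt et al. (2005) show that $\lfloor\log p\rfloor+1$ experiments with perfect interventions on known targets are sufficient, and in the worst case necessary, for $p$ variables. Recent results obtain logarithmic counts with unknown targets in causal representation learning (Lee et al., 2026; Cao et al., 2026). In these models a variable is marked by the subset of experiments that target it, so their lower bounds do not conflict with (1).

Eberhardt and Scheines (2007) show that one experiment with independently randomized soft interventions suffices. Counted in regimes, that experiment is our full factorial benchmark. With distributional assumptions such as Gaussian noise, a constant number of environments can be enough (Montagna, 2025). We make no such assumptions.

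Jaber et al. (2020) characterize what invariances between pairs of distributions identify. Perry et al. (2022) bound the probability of identification from pairwise comparisons under random sparse shifts. Mameche et al. (2023) represent mechanism changes by partitions of the contexts. Section 4 is in the spirit of these works and of the later version of JCI (Mooij et al., 2020). To our knowledge, none of them determines the optimal size of a design or gives a sublogarithmic bound.

In database terms, our designs are tables with no functional dependency on at most $k$ attributes. Tables with prescribed dependencies are studied by Beeri et al. (1984), and random tables by Demetrovics et al. (1998). For $k=1$ our designs are antichains in the partition lattice, and the asymptotics we need for that case are classical (see Canfield, 1998). We know of no earlier determination of the order for $k\ge2$.

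Our construction uses the union bound that Akutsu et al. (1999) apply to Boolean networks, with a growing number of levels. Counting the private parts of a column comes from the theory of cover-free families and frameproof codes (Füredi, 1996; Blackburn, 2003). The iteration in Section 6.1 is an entropy increment argument of the kind used by Tao (2006).

## 4. Designs that preserve identifiability

**Definition 2** *A design is* $k$-free *if no column is determined by at most $k$ other columns, i.e., if every set of at most $k$ columns is closed.*

**Lemma 3** *Consider a faithful model with graph $\mathcal G$ in which every subset of every $\mathrm{ADJ}(Y)$ is closed. Any faithful model with the same design and the same regime statements has a graph $\mathcal G'$ equivalent to $\mathcal G$.*

**Proof** Primes refer to $\mathcal G'$. Taking $A=T(Y\mid\boldsymbol W)$ in (4) for both models gives $T'(Y\mid\boldsymbol W)\subseteq\mathrm{DET}(T(Y\mid\boldsymbol W))$. By (2),

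$$\mathrm{ADJ}'(Y)\subseteq T'(Y\mid\boldsymbol W_Y)\subseteq\mathrm{DET}(\mathrm{ADJ}(Y))=\mathrm{ADJ}(Y).$$

Hence $\mathrm{ADJ}'(Y)$ is closed as well. Exchanging the two models gives $\mathrm{ADJ}(Y)\subseteq\mathrm{ADJ}'(Y)$, so all the displayed sets are equal. Each non-adjacent pair $I_j,Y$ is therefore separated in both graphs by $\boldsymbol W_Y\cup\boldsymbol I_{-j}$.

By (3) and (G1), the graphs have the same adjacencies within $\boldsymbol O$, with common separating sets. Two intervention variables are separated by $\emptyset$ in both graphs. Now apply (G3). ■

For the converse we use a pair of models that disagree on whether $X$ causes $Y$. Let $j\notin A$ and $|A|\le k$. Let $a=a(I_j)$ be an injective coding by numbers in $[0,1)$, and $b=b(\boldsymbol I_A)$ an injective coding by even integers. Define

$$
\begin{aligned}
\mathcal M_1:&\quad X=a+E_1, && Y=b+X+E_2,\\
\mathcal M_2:&\quad X=a+L+E_3, && Y=b+\tfrac43L+E_4.
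\end{aligned}
$$

Here $L$ is latent, and $E_1,E_2,L,E_3,E_4$ are independent centered Gaussians with variances $1,1,\frac34,\frac14,\frac23$. In every regime of both models, $\mathrm{Var}\,X=\mathrm{Cov}(X,Y)=1$ and $\mathrm{Var}\,Y=2$. The conditional means are as follows.

| Conditional | Mean in $\mathcal M_1$ | $T$ in $\mathcal M_1$ | Mean in $\mathcal M_2$ | $T$ in $\mathcal M_2$ |
|---|---|---|---|---|
| $X$ | $a$ | $\{j\}$ | $a$ | $\{j\}$ |
| $Y$ | $a+b$ | $A\cup\{j\}$ | $b$ | $A$ |
| $Y$ given $X$ | $X+b$ | $A$ | $X+b-a$ | $A\cup\{j\}$ |
| $X$ given $Y$ | $(Y+a-b)/2$ | $A\cup\{j\}$ | $(Y+2a-b)/2$ | $A\cup\{j\}$ |

Each conditional distribution is an injective function of $\boldsymbol I_T$, so both models are faithful. Both are $k$-sparse, with $\mathrm{ADJ}(X)=\{j\}$ and $\mathrm{ADJ}(Y)=A$. Their graphs are not equivalent, since $I_j\perp_d Y$ holds only in the second.

**Theorem 4** *For any design, the following are equivalent:*

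1. *The design is $k$-free.*
2. *The regime statements of every faithful $k$-sparse model determine its equivalence class among all faithful models, sparse or not.*
3. *Any two faithful $k$-sparse models with the same distributions $\mathcal P_1,\dots,\mathcal P_n$ have equivalent graphs.*

**Proof** Lemma 3 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate.

Suppose that $j\in\mathrm{DET}(A)\setminus A$ with $|A|\le k$. Then $a$ is a function of $\boldsymbol I_A$, so we can add it to the equation for $Y$ in $\mathcal M_2$ without changing the graph. The new model has the same distributions as $\mathcal M_1$. It is faithful because $\mathrm{DET}(A)=\mathrm{DET}(A\cup\{j\})$. Thus statement 3 fails. ■

The identification is constructive. For a $k$-free design and a $k$-sparse model, $\mathrm{ADJ}(Y)$ is the unique smallest $A$ such that $Y\perp\!\!\!\perp R\mid\boldsymbol W\cup\boldsymbol I_A$ for some $\boldsymbol W$. Together with (3), these tests supply the skeleton and separating sets required by the orientation phase of FCI (Zhang, 2008).

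## 5. The number of regimes

In view of Theorem 4, we define $N(m,k)$ as the least number of rows of a $k$-free design with $m$ columns. We write $N_q(m,k)$ for the same quantity when each column has at most $q$ levels.

### 5.1 Construction

**Theorem 5** *For $q\ge2$ and $h=\lceil k/2\rceil$,*

$$\frac{h\log(m/h)}{\log q}\le N_q(m,k)\le q^k+\Big\lceil\frac{k\log(4m)}{\log q}\Big\rceil .$$

*In particular, the upper bound in (1) holds.*

**Proof** Let $n$ be the right-hand side, and draw $2m$ columns independently and uniformly from $[q]^n$. There are $q^{q^k}$ functions from $[q]^k$ to $[q]$. So a given column is determined by $k$ given others with probability at most $q^{q^k-n}\le(4m)^{-k}$. It is determined by some $k$ others with probability at most $(2m)^k(4m)^{-k}\le\frac12$. In some outcome, therefore, at least $m$ columns are not so determined, and they form a $k$-free design.

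For the lower bound, regard the columns as vectors in $\mathbb Z_q^n$. If two different sets of $h$ columns had the same sum, some column would be a function of at most $2h-1\le k$ others. Hence $(m/h)^h\le\binom mh\le q^n$.

Finally, take

$$q=\Big\lfloor\big(\log m/(\log\log m)^2\big)^{1/k}\Big\rfloor. \tag{5}$$

Then $q^k=o(\log m/\log\log m)$ and $\log q=(1-o(1))(\log\log m)/k$, which gives the upper bound in (1). ■

For example, suppose that there are no latent variables, and that $p$ variables are matched in an unknown way with $p$ interventions, each having a single target. Every edge $X\to Y$ forms an unshielded collider with the intervention on $Y$. The whole DAG and the matching are thus identified from $(1+o(1))\log p/\log\log p$ regimes.

The gain is already large for small $n$. The partitions of ten regimes into five classes form a $1$-free design with $42{,}525$ columns. With two levels, ten regimes allow only $511$ columns.

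### 5.2 A lower bound of the same order

**Theorem 6** *Every $k$-free design with $n$ rows and $m$ columns satisfies*

$$\log(m-k)\le\frac{2\,n\log n}{k(k+1)}+3n .$$

**Proof** Let $\Phi(A)=\sum_D|D|\log(n/|D|)$, where the sum is over the cells of $A$. Then $0\le\Phi(A)\le n\log n$. Starting from $A_0=\emptyset$, obtain $A_{i+1}$ from $A_i$ by adding a column that increases $\Phi$ the most. Call the increase $w_i$, so that $\sum_{i<k}w_i\le n\log n$.

Fix $i<k$. Give a nonempty subset $B$ of a cell $D$ of $A_i$ the weight $|B|\log(|D|/|B|)$, which is at most $|D|$. A *piece* is a collection of disjoint such subsets, and its weight is the sum of their weights. Column $j$ *has* a piece if every member of the piece is a cell of $A_i\cup\{j\}$.

For $j\notin A_i$, the cells of $A_i\cup\{j\}$ have total weight $\Phi(A_i\cup\{j\})-\Phi(A_i)\le w_i$. Distribute them over $k-i$ pieces, always adding to the lightest piece. Each piece then has weight at most $w=w_i/(k-i)+n$.

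If each of these pieces were also had by another column, those columns and $A_i$ would determine $j$, using at most $k$ columns in total. So every $j\notin A_i$ has a piece of weight at most $w$ that no other column has.

We count such pieces. Within a cell $D$, there are $2^{|D|}$ possible sequences $b_1,b_2,\dots$ of sizes of members. Let $b_0$ be the number of remaining rows of $D$. Given the sizes, the number of choices is a multinomial coefficient, which is at most $\prod_{l\ge0}(|D|/b_l)^{b_l}$. The factor with $l=0$, read as $1$ if $b_0=0$, is at most $2^{|D|}$. Multiplying over the cells gives at most $2^{w+2n}$ pieces.

Hence $(k-i)\big(\log(m-k)-3n\big)\le w_i$. Summing over $i=0,\dots,k-1$ proves the claim. ■

As $m\to\infty$ we must have $n\to\infty$, and a bound $n\log n\ge(c-o(1))\log m$ implies $n\ge(c-o(1))\log m/\log\log m$. This proves the lower bound in (1) with the constant $k(k+1)/2$.

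### 5.3 Joint inference needs fewer regimes than comparisons with a control

A family of sets is *$k$-cover-free* if no member lies in the union of at most $k$ others. There is an absolute constant $c>0$ such that, for $k\ge2$ and $m$ large in terms of $k$, such a family with $m$ members needs at least $ck^2\log m/\log k$ points (D'yachkov and Rykov, 1982; Füredi, 1996).

**Proposition 7** *Fix a design and $\tau$ pairs of regimes. Suppose that a method uses only independences within regimes and, for these pairs, tests of whether a conditional distribution $\mathcal P_r(Y\mid\boldsymbol W)$ is the same in both regimes. If it identifies the equivalence class of every faithful $k$-sparse model, then $\tau\ge ck^2\log m/\log k$, for $k\ge2$ and $m$ large.*

**Proof** Let $F_j$ be the set of tested pairs on which $I_j$ differs. Suppose that $F_j\subseteq\bigcup_{i\in A}F_i$ with $j\notin A$ and $|A|\le k$. On a tested pair, in both $\mathcal M_1$ and $\mathcal M_2$, the distribution of $X$ changes iff $I_j$ does, and the other three conditionals change iff $\boldsymbol I_A$ does. The method cannot distinguish the two models. So the sets $F_j$ must be $k$-cover-free. ■

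Testing every experiment against one control has $\tau=n-1$. By Theorem 5, joint inference needs only $(k+o(1))\log m$ regimes even with two levels. With unrestricted levels, its advantage grows without bound as $m$ increases.

## 6. An asymptotically sharp lower bound

Theorem 6 loses a factor of almost two for large $k$. The following result removes this loss and completes the proof of (1).

**Theorem 8** *For fixed $k\ge3$, every $k$-free design with $n$ rows and $m$ columns satisfies*

$$\log m\le\frac{n\log n}{(k-2)^2}+O_k\big(n(\log n)^{3/4}\big).$$

Other columns can help to determine a column $u$ at a row in two ways. One of them can copy $u$ there, or together they can place the row in a small cell. The proof of Theorem 6 gives each column only one of these roles. Here $k-2$ columns play both roles, and two further columns remove the remaining ambiguity.

Throughout this section $s=k-2$ and $\lambda=\log n$. We may assume that $n$ is large in terms of $k$, and implied constants may depend on $k$. After relabeling levels, the design is a set $\mathcal F$ of $m$ distinct functions $u:[n]\to[n]$. Let $U$ be uniform on $\mathcal F$.

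### 6.1 Summaries of a column

**Definition 9** *A* summary *is a map $C$ from $\mathcal F$ to a prefix-free set of binary strings, together with a* list *$\Lambda(r,c)\subseteq[n]$ for each row $r$ and each value $c$ of $C$, such that $u(r)\in\Lambda(r,C(u))$ for all $u$ and $r$. Let $\ell(r,u)=\log|\Lambda(r,C(u))|$. The summary is* flat *if, for every set $Z$ of $\lceil n/\lambda\rceil$ rows,*

$$\sum_{r=1}^n\Big(\mathbb E\,\ell(r,U)-H\big(U(r)\mid C(U),U|_Z\big)\Big)\le n\sqrt\lambda .$$

Flatness says that the entries remain spread over their lists even after a few rows are revealed.

Given summaries $C_1,\dots,C_s$ and a column $u$, we call row $r$

- *known* if $\ell_i(r,u)=0$ for some $i$;
- *expensive* if $\sum_i\ell_i(r,u)>\lambda+\lambda^{3/4}$;
- *cheap* if it is neither known nor expensive.

**Lemma 10** *There are $s$ flat summaries, with all strings of length at most $\beta=n\lambda/s^2+O(n\lambda^{3/4})$, such that no column has a cheap row.*

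**Proof** Start with empty strings and all lists equal to $[n]$. We alternate two steps. Both append fields whose lengths are determined by the preceding bits, so the strings stay prefix-free. In both, the new lists are subsets of the old ones and are determined by the new strings.

*Settling.* Fix $u$, and let $Q$ be its set of cheap rows. Assign each $r\in Q$ independently to one summary, choosing $i$ with probability proportional to $1/\ell_i(r,u)$. Let $S_i$ be the set of rows assigned to $i$, and let $L_i=\sum_{r\in S_i}\ell_i(r,u)$. By the inequality between the harmonic and arithmetic means,

$$\mathbb E L_i=\sum_{r\in Q}\Big(\sum_{j=1}^s\frac1{\ell_j(r,u)}\Big)^{-1}\le\sum_{r\in Q}\frac{\sum_j\ell_j(r,u)}{s^2}\le|Q|\,\frac{\lambda+\lambda^{3/4}}{s^2}.$$

Also $\mathrm{Var}\,L_i\le n\lambda^2$. Since $s\lambda^2<n$, Chebyshev's inequality gives an assignment with $L_i\le\mathbb EL_i+n$ for all $i$. Fix one such assignment for each $u$.

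Append to $C_i(u)$ the set $S_i$, using $n$ bits. Then append the position of $u|_{S_i}$ in the product of its lists, using $\lceil L_i\rceil$ bits, and replace those lists by singletons. The rows in $Q$ are now known, and the lists of all other rows are unchanged. So no cheap row remains.

*Sharpening.* If all summaries are flat, stop. Otherwise choose a summary $C$ and a set $Z$ that violate flatness. For each column $u$, put

$$\pi_r(v)=\Pr\big(U(r)=v\mid C(U)=C(u),\,U|_Z=u|_Z\big),$$

$$a_r=\min\Big\{\Big\lceil\log\frac1{\pi_r(u(r))}\Big\rceil,\ \lceil\lambda\rceil\Big\}.$$

Append $u|_Z$ and $a_1,\dots,a_n$ to $C(u)$, using a fixed number $O(n\log\lambda)$ of bits. If $a_r<\lceil\lambda\rceil$, delete from the list of row $r$ every $v$ with $\pi_r(v)<2^{-a_r}$.

In either case the list still contains $u(r)$ and has at most $2^{a_r}$ elements. The average of $a_r$ over $u$ is at most $H(U(r)\mid C(U),U|_Z)+1$, where $C$ is the summary before this step. Hence $\sum_r\mathbb E\,\ell(r,U)$ falls by at least $n(\sqrt\lambda-1)$. Return to the settling step.

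*Length.* The nonnegative quantity $\sum_{i,r}\mathbb E\,\ell_i(r,U)$ starts at $sn\lambda$ and never increases, so the process stops after $O(\sqrt\lambda)$ rounds. Known rows stay known, so for each $u$ the sets $Q$ of different rounds are disjoint. Every final string therefore has length at most

$$n\,\frac{\lambda+\lambda^{3/4}}{s^2}+O\big(n\sqrt\lambda\log\lambda\big)=\frac{n\lambda}{s^2}+O(n\lambda^{3/4}).\qquad■$$

### 6.2 Most expensive rows lie in small cells

Fix the summaries of Lemma 10, and draw $U_0$ uniformly from $\mathcal F$. Given $U_0$, draw $U_1,\dots,U_s$ independently, with $U_i$ uniform on $\{u:C_i(u)=C_i(U_0)\}$. Each $U_i$ is marginally uniform on $\mathcal F$.

Let $\mathcal E$ be the set of rows that are expensive for $U_0$ and lie in a cell of $U_1,\dots,U_s$ with at least $\lambda$ rows.

**Lemma 11** $\ \mathbb E|\mathcal E|\le2(s+1)\,n\lambda^{-1/4}$.

**Proof** Fix a set $Z$ of $\lceil n/\lambda\rceil$ rows, and let

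$$V=\big(C_1(U_0),\dots,C_s(U_0),\,U_1|_Z,\dots,U_s|_Z\big),\qquad J_r=\big(U_1(r),\dots,U_s(r)\big).$$

Given $V$, the columns $U_1,\dots,U_s$ are independent. Each is uniform among the columns with its own summary and its own restriction to $Z$. Therefore

$$H(J_r\mid V)=\sum_{i=1}^sH\big(U(r)\mid C_i(U),U|_Z\big). \tag{6}$$

Let $B_r$ be the event that $r$ is expensive and that its cell meets $Z$. The tuple $J_r$ always lies in the product of the $s$ lists of row $r$, which $V$ determines. On $B_r$, it equals one of the at most $n$ tuples $J_z$ with $z\in Z$, which $V$ also determines. On that event we also have $\log n\le\sum_i\ell_i(r,U_0)-\lambda^{3/4}$. Conditioning on the indicator of $B_r$ gives

$$H(J_r\mid V)\le1+\sum_{i=1}^s\mathbb E\,\ell_i(r,U)-\lambda^{3/4}\Pr(B_r). \tag{7}$$

Combine (6) and (7), sum over $r$, and use flatness:

$$\lambda^{3/4}\sum_r\Pr(B_r)\le n+sn\sqrt\lambda\le(s+1)\,n\sqrt\lambda .$$

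Now average over a uniformly random $Z$, independent of the columns. A cell with at least $\lambda$ rows misses $Z$ with probability at most $(1-\lambda/n)^{n/\lambda}<\frac12$. So the average of $\sum_r\Pr(B_r)$ is at least $\frac12\mathbb E|\mathcal E|$. ■

### 6.3 From approximate to exact determination

**Proof of Theorem 8** Let $\sigma=8(s+1)n\lambda^{-1/4}$ and $t=\lceil\lambda^3\rceil$. A *feature* is a triple $(S,v,\chi)$, where $S$ is a set of at most $\sigma$ rows, $v:S\to[n]$, and $\chi:[n]\to[t]$. A column $u$ *has* this feature if $u|_S=v$ and $\chi$ is constant on the cells of $u$. The number of features is

$$K\le2^n\,n^\sigma\,t^n=2^{O(n\lambda^{3/4})}.$$

Call a column *ordinary* if each of its features is also had by another column. At most $K$ columns are not ordinary.

It suffices to show that $m\le4(s2^\beta+K)$, so suppose otherwise. The probability that $U_i=U_0$ equals the number of values of $C_i$ divided by $m$, which is at most $2^\beta/m$. By Lemma 11 and Markov's inequality, $\Pr(|\mathcal E|>\sigma)\le\frac14$. Hence there is an outcome $u_0,\dots,u_s$ in which $u_0$ is ordinary, $u_i\ne u_0$ for all $i\ge1$, and $|\mathcal E|\le\sigma$.

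*The first extra column.* Since $u_0$ is ordinary, some $u_{s+1}\ne u_0$ agrees with it on $\mathcal E$. We claim that $u_0$ takes at most $\lambda$ values on each cell $D$ of $u_1,\dots,u_{s+1}$.

This is clear if $|D|<\lambda$. Otherwise every $r\in D$ is known or belongs to $\mathcal E$. If $r$ is known through summary $i$, then $u_0(r)$ and $u_i(r)$ lie in the same singleton list and are equal. So in both cases

$$u_0(r)\in\{u_1(r),\dots,u_{s+1}(r)\}.$$

This set is the same for all $r\in D$ and has at most $s+1\le\lambda$ elements, which proves the claim.

*The second extra column.* Choose $\varphi:[n]\to[t]$ uniformly at random. Call a cell $D$ of $u_1,\dots,u_{s+1}$ *spoiled* if $\varphi$ is not injective on $u_0(D)$. By the claim, this has probability at most $\lambda^2/t\le1/\lambda$. Fix $\varphi$ for which the union $S$ of the spoiled cells has at most $n/\lambda\le\sigma$ rows. Since $u_0$ is ordinary, some $u_{s+2}\ne u_0$ has the feature $(S,\,u_0|_S,\,\varphi\circ u_0)$.

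Let rows $r,r'$ agree on $u_1,\dots,u_{s+2}$, so that they lie in the same cell $D$.

- If $D$ is spoiled, then $u_0(r)=u_{s+2}(r)=u_{s+2}(r')=u_0(r')$.
- If $D$ is not spoiled, then $\varphi(u_0(r))=\varphi(u_0(r'))$, because $\varphi\circ u_0$ is constant on the cells of $u_{s+2}$. Injectivity gives $u_0(r)=u_0(r')$.

So $u_0$ is determined by at most $s+2=k$ other columns, a contradiction. ■

## 7. Randomized designs

A $k$-free design works for all $k$-sparse systems at once. An experimenter may instead accept a random design that is likely to work for the system at hand.

Let $N^{\mathrm{rand}}(m,k,p)$ be the least $n$ for which some distribution over designs with $n$ rows has the following property. For each $k$-sparse graph with $p$ observed system variables, with probability at least $\frac12$, its regime statements determine its equivalence class among all graphs.

**Corollary 12** *Let $p_*=\min\{p,m^k\}$. For fixed $k$ and $m\to\infty$, uniformly in $p\ge1$,*

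$$\Big(\frac13-o(1)\Big)\frac{k\log(mp_*)}{\log\log m}\le N^{\mathrm{rand}}(m,k,p)\le\big(1+o(1)\big)\frac{k\log(mp_*)}{\log\log m}.$$

*If $p=m^{o(1)}$, then $N^{\mathrm{rand}}(m,k,p)=(k+o(1))\log m/\log\log m$.*

**Proof** Draw $m$ uniform columns with $q$ levels, where $q$ is given by (5). The sets $\mathrm{ADJ}(Y)$ have at most $2^kp_*$ distinct subsets in total. Each fails to be closed with probability at most $mq^{q^k-n}$. By Lemma 3, $n=q^k+\lceil\log(2^{k+1}mp_*)/\log q\rceil$ rows suffice.

For the lower bound, take $p$ system variables with no edges among them. Choose their intervention parents $A_1,\dots,A_p$ as independent uniform $k$-sets. If $j\in\mathrm{DET}(A_l)\setminus A_l$, adding an edge from $I_j$ to the $l$-th variable changes the equivalence class but no regime statement. By averaging, some design has a fraction $f$ of non-closed $k$-sets with $(1-f)^p\ge\frac12$. In particular, $f\le\frac12$ and $f<1/p$.

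Distinct closed sets induce distinct partitions of the rows. Hence $\frac12\binom mk\le n^n$, and so $n\log n\ge(k-o(1))\log m$. This proves the last claim, and the lower bound when $p_*<m$.

If $p_*\ge m$, choose $m'=\lfloor p_*^{1/k}\rfloor$ columns at random. The expected number of non-closed $k$-sets among them is $f\binom{m'}k<1$, so some choice is a $k$-free design. Theorem 6 gives $n\log n\ge(k/2-o(1))\log p_*$. The larger of the two bounds on $n\log n$ is at least $(k/3-o(1))\log(mp_*)$. ■

## 8. Conclusions and discussion

Deterministic relations among intervention variables do not harm the identification of $k$-sparse systems, provided that each relation needs more than $k$ determining variables. Allowing such relations reduces the number of regimes from $m+1$ to $\Theta(k^2\log m/\log\log m)$, and the leading constant is $k^2-O(k)$.

We have not determined this constant exactly for any fixed $k\ge2$. For $k=2$, it lies between $3$ and $4$. The gap between Theorem 8 and the construction comes entirely from the two extra columns of Section 6.3.

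Our results concern identifiability from distributions, and do not bound the number of samples needed in each regime. They also use the JCI assumption that a level of an intervention acts in the same way whenever it is repeated, here with about $(\log m)^{1/k}$ levels. Finite-sample guarantees, explicit optimal designs, and tight bounds for rapidly growing $k$ remain open.

## Appendix A. Proofs

We verify the two claims made after Assumption 1. Both arguments are routine.

**Proposition 13** *The right-to-left implications in (3) and (4) hold in every JCI model. For every graph and design, the converses hold for almost all conditional probability tables with binary system variables.*

**Proof** Restore $R$ and the edges $R\to I_j$ to the graph. Under the right-hand side of (3), the set $\boldsymbol W\cup\boldsymbol I\cup\{R\}$ d-separates $X$ and $Y$. Since $\boldsymbol I$ is a function of $R$, the Markov property gives the left-hand side.

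For (4), let $B=\mathrm{DET}(A)$ and condition on $\boldsymbol W\cup\boldsymbol I_B$. On any path from $R$ to $Y$, the last intervention node $I_j$ is a non-collider. If $j\in B$, it blocks the path. Otherwise $j\notin T(Y\mid\boldsymbol W)$, and the rest of the path, which visits only system variables, is blocked. Thus $Y\perp\!\!\!\perp R\mid\boldsymbol W\cup\boldsymbol I_B$. This is the required statement, since $\boldsymbol I_A$ and $\boldsymbol I_B$ determine each other.

Each regime statement is a system of polynomial equations in the table entries, and there are finitely many statements. So it suffices to violate each statement whose graphical condition fails at one parameter value. By Meek (1995), there is a strictly positive distribution $Q$ on binary variables, one for each node of $\mathcal G$, whose independences are exactly the d-separations of $\mathcal G$.

For (3), use the tables of $Q$ with all intervention inputs frozen at values for which $X$ and $Y$ are dependent given $\boldsymbol W$.

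For (4), take $j\in T(Y\mid\boldsymbol W)\setminus\mathrm{DET}(A)$, and rows $r,r'$ that agree on $A$ but differ in column $j$. Freeze the other intervention inputs at values for which the conditional of $Y$ given $\boldsymbol W$ under $Q$ depends on the $j$-th input. Set that input to the indicator of $I_j=g_j(r)$. Then $\mathcal P_r$ and $\mathcal P_{r'}$ are strictly positive and $\mathcal P_r(Y\mid\boldsymbol W)\ne\mathcal P_{r'}(Y\mid\boldsymbol W)$, so the independence fails. ■
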